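\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\inprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem*{restated}{Restatement of Lemma~\ref{lem:cover}}

\title{Optimal dimensionality reduction with algebraic decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose each of $n$ Euclidean points is represented by $m$ real numbers of unlimited precision, and a decoder must tell whether two points have squared distance at most $1-\eps$ or at least $1+\eps$. The decoder makes $L$ rounds of polynomial sign tests, of total degree $D$ per round, and may be trained on the data. For any $n^{-0.4999}\le\eps\le1/2$, we show that this requires
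$$
m=\Omega\left(\frac{\eps^{-2}\lg n}{L\lg(2mDL)}\right).
$$
The bound is tight for every $L$ once $D\ge\mathrm{poly}(\eps^{-1}\lg n)$. Such decoders thus improve on the Johnson-Lindenstrauss dimension by only as much as they gain from packing several bits into each coordinate.

The proof rests on a new polynomial partition theorem. Any finite set in $\R^m$ can be split into at most $T$ parts so that every polynomial of degree $D$ has constant sign on parts holding all but an $O(mD\,T^{-1/m})$ fraction of the points. The implied constant is absolute, whereas earlier proofs lose a factor at least exponential in $m$.
\end{abstract}

\section{Introduction}

Similarity search, classification and retrieval usually begin by replacing each data item with a short vector. The standard guarantee on how short these vectors can be is the Johnson-Lindenstrauss (JL) lemma \cite{JL84}.

\begin{theorem}[JL lemma]
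For every $n$-point set $X\subset\R^d$ and $0<\eps<1/2$, some map $f:X\to\R^m$ with $m=O(\eps^{-2}\lg n)$ preserves all squared Euclidean distances up to a factor $1\pm\eps$.
\end{theorem}

Larsen and Nelson \cite{LN17} proved that this $m$ is optimal. They did so by rounding an embedded point set to $O(1)$ bits per coordinate and then counting. Their theorem leaves two freedoms unaddressed. An application often needs only to tell near pairs from far pairs. It may also compare vectors by any rule it likes, such as another norm, a hyperbolic distance or a trained network. With these freedoms the representation can no longer be rounded, as the answer may depend on arbitrarily small differences between coordinates. A coordinate could then conceivably be worth $\lg n$ bits, and $m=O(\eps^{-2})$ coordinates might suffice however large $n$ is.

We study this question in the following model. A {\em decoder} of dimension $m$, depth $L$ and degree $D$, with $W$ parameters, takes inputs $\theta\in\R^W$ and $v\in\R^m$ and runs for $L$ rounds. In each round it chooses, based on the signs seen so far, a list of nonconstant polynomials in $(\theta,v)$ whose degrees sum to at most $D$. It then learns their signs in $\{-,0,+\}$. At the end it answers ``near'' or ``far''. The decoder {\em handles} $X$ if there are maps $f:X\to\R^m$ and $\theta:X\to\R^W$ such that for all $x,y\in X$, its answer on $(\theta(x),f(y))$ is
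$$
\text{``near'' if }\|x-y\|_2^2\le1-\eps,\qquad\text{``far'' if }\|x-y\|_2^2\ge1+\eps .
$$
Both maps may depend on all of $X$. For instance, $\theta(x)$ may hold $f(x)$ together with thresholds and weights fitted to the data.

Comparing a Euclidean or hyperbolic distance with a threshold has $L=1$ and $D=O(1)$. For $\ell_p$ with integer $p$ one can take $L=2$ and $D=\max\{m,p\}$. A ReLU network with $L$ layers of width $s$ has $D\le s(L+1)$, and allowing pairwise products of units gives $D=s2^{O(L)}$.

\paragraph{Our Contribution}
We prove one lower bound for all of these decoders. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $n^{-0.4999}\le\eps\le1/2$. Let $\Dec$ be a decoder of dimension $m$, depth $L$ and degree $D$, with $W\le mn^{0.0001}$ parameters. If
$$
mL\lg(2mDL)\le c\,\eps^{-2}\lg n,
$$
then there is a set of $n$ points in dimension $O(\eps^{-2}\lg n)$ that $\Dec$ does not handle.
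\end{theorem}

Some limit on $W$ is needed, since otherwise $\theta(x)$ could list all the answers for $x$. The hard set is random, and any given decoder handles it with probability at most $2^{-n/4}$. A single set is therefore hard for exponentially many decoders at once. The next theorem gives the matching upper bound.

\begin{theorem}\label{thm:upper}
Let $B=\lceil C\eps^{-2}\lg n\rceil$, and suppose that either $L=1$ and $D\ge4$, or $D\ge B^3$. Then some decoder of depth $L$ and degree $D$, with $W=m=O(\lceil B/(L\lg D)\rceil)$, handles every $n$-point Euclidean set.
\end{theorem}

Thus for $D\ge B^3$ and every $L$, the optimal dimension is $\Theta(\lceil B/(L\lg D)\rceil)$. For decoders of constant depth and degree $\mathrm{poly}(m)$ it is $\Theta(B/\lg B)$, which for fixed $\eps$ is $\Theta(\lg n/\lg\lg n)$.

Theorem~\ref{thm:main} needs a substitute for rounding that works at every scale. The following partition theorem provides it, and is our main technical result. Only the case $q=1$ is used for the lower bound.

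\begin{theorem}\label{thm:partition}
Let $z_1,\dots,z_n\in\R^m$, and let $q,R\ge1$ be integers. There is a partition of $[n]$ into at most $(Cq^2mR)^m$ parts with the following property. For every $D$ and every polynomial $p$ on $(\R^m)^q$ of degree at most $D$ in each of its $q$ arguments, all but at most $(D/R)n^q$ tuples $(i_1,\dots,i_q)$ lie in a product of $q$ parts on which the sign of $p(z_{i_1},\dots,z_{i_q})$ is constant.
\end{theorem}

Our results have two limitations. The model excludes transcendental operations such as exact softmax. Also, for constant $D$ a factor $\lg m$ separates our two bounds, so Theorem~\ref{thm:main} does not imply the theorem of \cite{LN17}. We expect the upper bound to be the truth.

\begin{conjecture}
For $L=1$, Theorem~\ref{thm:main} holds with $\lg(2D)$ in place of $\lg(2mDL)$.
\end{conjecture}

\subsection{Prior Work}

For embeddings into $\ell_2$, Alon and Klartag \cite{AK17} extended the bound of \cite{LN17} to all $\eps$, and Jain \cite{Jai26} proved the matching upper bound. Chiclana and Iwen \cite{CI25} treat other fixed target norms. These lower bounds all assume that distances are approximately preserved.

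A decoder that makes one bilinear test is a sign-rank representation. Lower bounds of order $\lg n$ at constant gap are known in that case \cite{HHM23,FHV26}; see also \cite{BHKR26}. A polynomial test can be linearized, but these results then only bound $\binom{m+D}{m}$ from below. The hard instance of \cite{LN17} does not help either. The pattern that its argument recovers has $O(\eps^{-2})$-sparse rows, and hence sign-rank $O(\eps^{-2})$ \cite{AFR85,BBKP26}. For general decoders, counting sign patterns gives $m=\Omega(\eps^{-2})$ when $L=O(1)$ and $D\le n$, with no growth in $n$.

Partition theorems go back to Matou\v{s}ek \cite{Mat92} for hyperplanes, and to Guth and Katz \cite{GK15} and Agarwal, Matou\v{s}ek and Sharir \cite{AMS13} for polynomials. For $q\ge2$, Theorem~\ref{thm:partition} is a semialgebraic regularity lemma in the sense of Fox, Pach and Suk \cite{FPS16}. The closest result is that of Tidor and Yu \cite{TY24}, who obtain $O_{m,q}(R^m)$ parts and show that the exponent is optimal.

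These works regard $m$ as a constant. A partitioning polynomial of degree $\Delta$ has about $\Delta^m/m!$ coefficients, while the bound on the number of cells met by a hypersurface is of order $\Delta^{m-1}$ or more. The method therefore saves nothing until $\Delta\approx m!$. It then uses $m^{\Theta(m^2)}$ parts, which in our argument would give only about $\eps^{-1}\sqrt{\lg n}$ for $m$. For hyperplanes, a bound of the form $m^{O(m)}$ is given by the container lemma of Braverman, Kol, Moran and Saxena \cite{BKMS19}. Their lemma could replace Theorem~\ref{thm:partition} when every test is linear in $v$. We know of no earlier bound of this form for polynomials.

Our proof of Theorem~\ref{thm:partition} uses no ham sandwich theorem. It applies Forster's isotropic position \cite{For02} to vectors of monomials, which is a discrete analogue of the balanced embeddings of K\"ahler geometry \cite{Don01}. Bounding covering numbers by counting connected components is an idea of Vitushkin (see \cite{YC04}). We make such a bound independent of the ambient dimension by using the barrier method of Nazarov and Sodin \cite{NS09}.

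\section{Preliminaries on Polynomials and Isotropic Position}

We use four known results. The first three come from real algebraic geometry.

\begin{lemma}[{\cite[Theorem 3]{Mil64}}]\label{lem:milnor}
A subset of $\R^m$ defined by polynomial inequalities $p_1\ge0,\dots,p_s\ge0$, with degrees summing to at most $\Delta$, has at most $(\Delta+2)^m$ connected components.
\end{lemma}

\begin{lemma}[\cite{War68,PR93}]\label{lem:signs}
Any $s$ polynomials of degree at most $D$ on $\R^\ell$ realize at most $(CsD)^\ell$ sign vectors in $\{-,0,+\}^s$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 14.16]{BPR06}}]\label{lem:qe}
Suppose membership in $S\subset\R^\ell\times\R^m$ is determined by the signs of $s$ polynomials of degree at most $D$. Then membership in the projection of $S$ to $\R^\ell$ is determined by the signs of $(2sD)^{O(m\ell)}$ polynomials of degree $(2D)^{O(m)}$.
\end{lemma}

\begin{lemma}[\cite{For02}]\label{lem:forster}
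Let $w_1,\dots,w_n\in\R^M$ with $n\ge M$, and suppose every $M$ of them are linearly independent. Then for some invertible matrix $A$, the unit vectors $\hat w_i=Aw_i/\|Aw_i\|_2$ satisfy $\frac1n\sum_i\hat w_i\hat w_i^T=I/M$.
\end{lemma}

We also use Dudley's bound \cite{Dud67}. A centered Gaussian process $G$ that vanishes at some point satisfies $\E\sup|G|\le C\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of the index set at radius $u$ in the metric $(\E(G(y)-G(z))^2)^{1/2}$.

\section{Lower Bound Proof}

We first describe the hard set and show that a direct count gives a weak bound. We then derive Theorem~\ref{thm:main} from Theorem~\ref{thm:partition}, which is proved in Section~\ref{sec:partition}.

For bounded $n$, the hypothesis of Theorem~\ref{thm:main} cannot hold if $c$ is small, so we assume $n$ is large. Let $k=\lfloor1/(4\eps^2)\rfloor$ and $r=\lfloor0.0001\lg n\rfloor$. The hypothesis gives
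\begin{equation}\label{eq:hyp}
mL\lg(2mDL)\le c_0kr,
\end{equation}
where we can make the constant $c_0$ as small as we wish.

View $\R^{kr}$ as $k$ blocks of $r$ coordinates. For $t\in[k]$ and $u\in\{\pm1\}^r$, the {\em anchor} $a_{t,u}$ equals $u/\sqrt{2r}$ in block $t$ and zero elsewhere. There are $N=k2^r\le n^{0.9999}/4$ anchors. For a string $y=(y_1,\dots,y_k)\in(\{\pm1\}^r)^k$, let $b_y=y/\sqrt{2kr}$. Then
$$
\|a_{t,u}-b_y\|_2^2=1-\frac{\inprod{u,y_t}}{r\sqrt k}.
$$
Call $y$ {\em near} $a_{t,u}$ if $\inprod{u,y_t}\ge r/2$, and {\em far} from it if $\inprod{u,y_t}\le-r/2$. Since $1/(2\sqrt k)\ge\eps$, the decoder must answer accordingly. The set $X$ consists of all anchors and of the points $b_y$ for $Q=n-N\ge n/2$ independent uniform strings $y$. If there are repetitions, we add arbitrary points to reach size $n$.

\paragraph{Encoding Argument}
Say that a set $A$ of strings {\em splits} an anchor if it contains one string near that anchor and another far from it. We will encode strings so that those sharing a codeword split few anchors. The next lemma, a richness bound in the style of \cite{MNSW98}, shows that such codewords need $\Omega(kr)$ bits.

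\begin{lemma}\label{lem:rich}
A set $A\subset\{\pm1\}^{kr}$ that splits at most half of the anchors has density at most $e^{-kr/128}$.
\end{lemma}

\begin{proof}
Suppose two nonempty subsets of $\{\pm1\}^r$ have densities $\alpha,\alpha'$ and are at Hamming distance at least $r/4$. Let $\mu$ be the mean distance to the first set. McDiarmid's inequality \cite{McD89} gives $\alpha\le e^{-2\mu^2/r}$ and $\alpha'\le e^{-2(r/4-\mu)_+^2/r}$. Hence $\alpha\alpha'\le e^{-r/16}$.

Let $A_t=\{y_t:y\in A\}$, and call block $t$ small if $A_t$ has density at most $e^{-r/32}$. If block $t$ is not small, then all but an $e^{-r/32}$ fraction of the $u$ are within distance $r/4$ of $A_t$, and likewise of $-A_t$. So $A$ splits all but a fraction $2e^{-r/32}\le1/4$ of the anchors in that block. At least half of all anchors are unsplit, so at least $k/4$ blocks are small. The claim follows from $A\subset A_1\times\dots\times A_k$.
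\end{proof}

\paragraph{First Attempt}
The obvious encoding is the whole $N\times Q$ table of answers. It is determined by $NW+Qm\le2mn$ real variables. Given the signs from earlier rounds for all pairs, the next round tests at most $n^2D$ polynomials of degree at most $D$. By Lemma~\ref{lem:signs}, there are at most $(Cn^2D^2)^{2mnL}$ tables. The strings for which one fixed list of $N$ answers is correct split no anchor. Lemma~\ref{lem:rich} and a union bound therefore give
\begin{equation}\label{eq:first}
\Pr[\Dec\text{ handles }X]\le(Cn^2D^2)^{2mnL}\,e^{-krn/256}.
\end{equation}
This charges $\lg n$ bits to each coordinate, which cancels the factor $r$ that we are after.

\paragraph{Full Proof}
Lemma~\ref{lem:rich} does not need the whole table. A codeword may leave a constant fraction of the answers undetermined, as long as it gets the others exactly right. Theorem~\ref{thm:partition} yields such codewords, and their length does not depend on the number of points.

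\begin{lemma}\label{lem:encode}
For any $v_1,\dots,v_K\in\R^m$ there is a partition of $[K]$ into at most $(CmDL)^{mL}$ parts with the following property. For every $\theta\in\R^W$, at least $3K/4$ indices $i$ lie in parts on which the answer of $\Dec$ on $(\theta,v_i)$ is constant.
\end{lemma}

\begin{proof}
Let $\mathcal P_0=\{[K]\}$. For $j=1,\dots,L$, obtain $\mathcal P_j$ by applying Theorem~\ref{thm:partition}, with $q=1$ and $R=4DL$, inside each part of $\mathcal P_{j-1}$. Then $\mathcal P_L$ has at most $(CmDL)^{mL}$ parts.

Fix $\theta$. Call a part of $\mathcal P_j$ settled if all its points produce the same signs in rounds $1,\dots,j$. On a settled part $A$ of $\mathcal P_{j-1}$, round $j$ uses the same list for every point. As polynomials in $v$, the members of this list have degrees summing to at most $D$. Summing the bound of Theorem~\ref{thm:partition} over the list, at most $|A|/(4L)$ indices of $A$ fall into unsettled parts of $\mathcal P_j$. Each round thus loses at most $K/(4L)$ indices, and the answer is constant on every settled part of $\mathcal P_L$.
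\end{proof}

This lemma says nothing about the $Q$ sampled points, because it allows more parts than there are points. We apply it instead to all strings that could have been represented. Fix parameters $\Theta=(\theta_a)_a\in\R^{NW}$ for the anchors. Let $S_\Theta$ be the set of strings $y$ for which some $v\in\R^m$ makes the answer on $(\theta_a,v)$ correct for every anchor $a$ that $y$ is near or far from. If $\Dec$ handles $X$, then some $S_\Theta$ contains all $Q$ sampled strings.

\begin{lemma}\label{lem:density}
Every $S_\Theta$ has density at most $1/2$.
\end{lemma}

\begin{proof}
Choose a witness $v_y$ for each $y\in S_\Theta$, and apply Lemma~\ref{lem:encode} to these vectors. A part on which the answer for $\theta_a$ is constant does not split $a$. So for uniform $y\in S_\Theta$ and uniform $a$, the part containing $y$ splits $a$ with probability at most $1/4$. By Markov's inequality, at least half of $S_\Theta$ lies in parts that split at most half of the anchors. By Lemma~\ref{lem:rich}, the density of $S_\Theta$ is at most
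$$
2\,(CmDL)^{mL}e^{-kr/128},
$$
which is at most $1/2$ by \eqref{eq:hyp}.
\end{proof}

\paragraph{Analysis}
Assume for now that $\eps\ge n^{-1/100}$. We count the distinct sets $S_\Theta$ by quantifier elimination, as in \cite{GJ95}. Let $Z=n^{1/20}$. Since $k\le n^{1/50}$, \eqref{eq:hyp} shows that each of $kr$, $N$, $m$, $L$, $\lg(2D)$ and $W$ is at most $Z$.

By Lemma~\ref{lem:signs}, one round of $\Dec$ has at most $(CD^2)^{W+m}$ possible outcomes. So over all inputs, $\Dec$ tests only $2^{O(Z^3)}$ different polynomials. For a fixed string $y$, whether $v$ is a witness for $y\in S_\Theta$ is therefore determined by the signs of $2^{O(Z^3)}$ polynomials of degree at most $D$ in $(\Theta,v)$. Apply Lemma~\ref{lem:qe} with $\ell=NW\le Z^2$. Whether $y\in S_\Theta$ is then determined by the signs of $2^{O(Z^6)}$ polynomials in $\Theta$, of degree $2^{O(Z^2)}$.

Collecting these for all $2^{kr}$ strings still gives $2^{O(Z^6)}$ polynomials. By Lemma~\ref{lem:signs}, there are at most $2^{O(Z^8)}$ distinct sets $S_\Theta$. Lemma~\ref{lem:density} now gives
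$$
\Pr[\Dec\text{ handles }X]\le2^{O(n^{0.4})}\,2^{-Q}\le2^{-n/4}.
$$

\paragraph{Handling Small Values of $\eps$}
If $\eps<n^{-1/100}$, the first attempt already suffices. When $mL\ge n^{1/100}$, \eqref{eq:hyp} gives $mL\lg n\le100c_0kr$. Otherwise $mL\lg n\le n^{1/100}\lg n=o(kr)$, because $k\ge n^{1/50}/8$. In both cases $mL\lg(nD)\le101c_0kr$, so the right side of \eqref{eq:first} is at most $2^{-n/4}$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:partition}}\label{sec:partition}

We map each point to its vector of monomials of degree at most $\Delta$, and put these vectors in isotropic position. The zero set of a polynomial of much lower degree maps into a subspace of small relative dimension. By isotropy, few points can be close to that subspace. It remains to cut $\R^m$ into few connected pieces with small images, and this is done by the following lemma, proved in Section~\ref{sec:cover}. Its bound does not involve $M$.

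\begin{lemma}\label{lem:cover}
Let $\Phi:\R^m\to\R^M\setminus\{0\}$ be a polynomial map of degree at most $\Delta$, where $\Delta\ge1$, and let $\phi=\Phi/\|\Phi\|_2$. For $0<\eta\le1$, every closed ball in $\R^m$ can be covered by at most $(C\Delta/\eta^2)^m$ connected sets $U$ with $\diam\phi(U)\le\eta$.
\end{lemma}

Let $\Delta=8qmR$ and $M=\binom{\Delta+m}{m}\le(\Delta+1)^m$. If $n\le M$, we partition into singletons. So assume $n>M$. The claim is trivial for $D=0$ and for $D\ge R$, so we only consider $1\le D<R$. Call a product of $q$ parts a {\em box}.

\paragraph{General Position}
For each $D$, polynomials of degree at most $D$ in each argument induce finitely many sign functions on $[n]^q$. Fix one representative polynomial for each, and let $\lambda>0$ be smaller than every nonzero absolute value that a representative takes on a tuple. For a representative $p$, the polynomials $p+\lambda$ and $p-\lambda$ vanish on no tuple, and their signs determine that of $p$. These strict signs survive any small enough perturbation of the $z_i$.

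Let $w(z)\in\R^M$ list the monomials of degree at most $\Delta$ at $z$. Monomials are linearly independent functions, so the determinant of $M$ such vectors is a nonzero polynomial in the $M$ points. We may thus perturb the $z_i$ so that every $M$ of the vectors $w(z_i)$ are independent. It now suffices to partition the perturbed points so that, for every $p$ of degree at most $D$ in each argument, the boxes on which $p$ takes both a positive and a negative value hold at most a $D/(2R)$ fraction of the tuples.

\paragraph{The Partition}
Take $A$ from Lemma~\ref{lem:forster}, and let $\Phi(z)=Aw(z)$ and $\phi=\Phi/\|\Phi\|_2$. The coordinates of $\Phi$ form a basis for the polynomials of degree at most $\Delta$. In particular $\Phi$ has no zero. Apply Lemma~\ref{lem:cover} with $\eta=1/\sqrt q$ to a ball containing all the $z_i$, and assign each index $i$ to one covering set that contains $z_i$. This gives at most $(Cq^2mR)^m$ parts.

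For $\mathbf y=(y_1,\dots,y_q)\in(\R^m)^q$, define the unit vector $\psi(\mathbf y)=\phi(y_1)\otimes\dots\otimes\phi(y_q)$. It has two properties. First, if $\mathbf y$ and $\mathbf y'$ lie in the same product of covering sets, then
\begin{equation}\label{eq:close}
\inprod{\psi(\mathbf y),\psi(\mathbf y')}\ge\left(1-\frac1{2q}\right)^q\ge\frac12.
\end{equation}
Second, for a uniformly random tuple $\mathbf z=(z_{i_1},\dots,z_{i_q})$,
\begin{equation}\label{eq:iso}
\E\,\psi(\mathbf z)\psi(\mathbf z)^T=I/M^q.
\end{equation}

\paragraph{Counting Sign Changes}
Fix a nonzero $p$ of degree at most $D$ in each argument. Identify $\xi\in(\R^M)^{\otimes q}$ with the polynomial $\inprod{\xi,\Phi(y_1)\otimes\dots\otimes\Phi(y_q)}$. This is a linear bijection onto the polynomials of degree at most $\Delta$ in each argument. Let $V$ be the subspace of products $ph$, where $h$ has degree at most $\Delta-D$ in each argument. Multiplication by $p$ is injective, so
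$$
\frac{\dim V}{M^q}=\prod_{i=1}^m\left(\frac{\Delta-D+i}{\Delta+i}\right)^q\ge1-\frac{qmD}{\Delta}=1-\frac D{8R}.
$$
Let $P$ be the orthogonal projection onto $V^\perp$. By \eqref{eq:iso},
$$
\E\|P\psi(\mathbf z)\|_2^2=\frac{\dim V^\perp}{M^q}\le\frac D{8R}.
$$

Suppose $p$ takes both signs on a box. The corresponding product of covering sets is connected, so it contains a zero $\mathbf y$ of $p$. Every polynomial in $V$ vanishes at $\mathbf y$, which means that $\psi(\mathbf y)\in V^\perp$. By \eqref{eq:close}, every tuple $\mathbf z$ in the box then has $\|P\psi(\mathbf z)\|_2\ge1/2$. By Markov's inequality, such tuples make up at most a $D/(2R)$ fraction of all tuples. This proves Theorem~\ref{thm:partition}.

\subsection{Proof of Lemma~\ref{lem:cover}}\label{sec:cover}

If many covering sets were needed, a random polynomial inequality would define a set with more components than Lemma~\ref{lem:milnor} allows.

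\begin{restated}
Let $\Phi:\R^m\to\R^M\setminus\{0\}$ be a polynomial map of degree at most $\Delta$, where $\Delta\ge1$, and let $\phi=\Phi/\|\Phi\|_2$. For $0<\eta\le1$, every closed ball in $\R^m$ can be covered by at most $(C\Delta/\eta^2)^m$ connected sets $U$ with $\diam\phi(U)\le\eta$.
\end{restated}

\begin{proof}
Let $\Omega$ be the ball, and for $y,z\in\Omega$ define
$$
\rho(y,z)=\inf\{\diam\phi(U):U\subset\Omega\text{ is connected and contains }y,z\}.
$$
This is a pseudometric, and $\rho(y,z)\ge\|\phi(y)-\phi(z)\|_2$. Open $\rho$-balls are connected, since a set $U$ witnessing $\rho(y,z)<t$ lies in the ball of radius $t$ around $y$. Let $K(t)$ be the largest size of a subset of $\Omega$ that is $t$-separated, meaning that its pairwise $\rho$-distances are at least $t$. The open balls of radius $t$ around such a set cover $\Omega$. So it suffices to show $K(\eta/2)\le(C\Delta/\eta^2)^m$.

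\medskip\noindent{\em Choosing a scale.}
The map $\phi$ is Lipschitz on $\Omega$, so taking $U$ to be a segment bounds $\rho$ by a multiple of the Euclidean distance. Hence $t^mK(t)$ stays bounded as $t\to0$. The quantity $t^{2m}K(t)$ therefore attains a maximum over $t\in\{\eta/2,\eta/4,\dots\}$. Fix a maximizer $t$ and write $K=K(t)$. It suffices to prove
\begin{equation}\label{eq:goal}
K\le(C\Delta/t^2)^m,
\end{equation}
because $(\eta/2)^{2m}K(\eta/2)\le t^{2m}K$. Maximality also gives $K(2^{-i}t)\le4^{im}K$ for all $i\ge1$.

Let $y_1,\dots,y_K$ be $t$-separated. Let $U_a$ be the connected component of $y_a$ in
$$
\{y\in\Omega:\|\phi(y)-\phi(y_a)\|_2\le t/8\},
$$
and call the points of $U_a$ where equality holds its {\em rim}. Each $U_a$ has $\rho$-diameter at most $t/4$, so different $U_a$ are at $\rho$-distance at least $t/2$. Let $K_{a,i}$ be the largest size of a $2^{-i}t$-separated subset of $U_a$. For $i\ge1$, the union of these subsets over $a$ is again $2^{-i}t$-separated. Thus $\sum_aK_{a,i}\le4^{im}K$. By Markov's inequality and a union bound over $i$, at least $K/2$ indices $a$ satisfy
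\begin{equation}\label{eq:regular}
K_{a,i}\le2^{i+1}4^{im}\le16^{im}\qquad\text{for all }i\ge1.
\end{equation}
Call these indices regular.

\medskip\noindent{\em A random function.}
Let $j=\lceil t^{-2}\rceil\le2t^{-2}$, let $g$ be a standard Gaussian vector in $(\R^M)^{\otimes j}$, and set $G(y)=\inprod{g,\phi(y)^{\otimes j}}$. Since $1-x^j\le j(1-x)$ on $[-1,1]$,
$$
\E(G(y)-G(z))^2=2-2\inprod{\phi(y),\phi(z)}^j\le j\|\phi(y)-\phi(z)\|_2^2\le2\rho(y,z)^2/t^2.
$$
Fix a regular $a$. Projecting $\phi(y)^{\otimes j}$ orthogonally to $\phi(y_a)^{\otimes j}$ gives
$$
G(y)=\inprod{\phi(y),\phi(y_a)}^j\,G(y_a)+G_a(y).
$$
The process $G_a$ is independent of the standard Gaussian $G(y_a)$, vanishes at $y_a$, and has increments of no larger variance than those of $G$. By \eqref{eq:regular} and Dudley's bound,
$$
\E\sup_{U_a}|G_a|\le C\sum_{i\ge1}2^{-i}\sqrt{im}\le C_1\sqrt m.
$$
Let $h=2C_1\sqrt m$ and $\tau=200(h+1)$. Let $\mathcal E_a$ be the event that $\sup_{U_a}|G_a|\le h$ and $\tau\le G(y_a)\le\tau+1$. The first condition holds with probability at least $1/2$. The second is independent of it, and $\tau=O(\sqrt m)$. So $\Pr[\mathcal E_a]\ge e^{-Cm}$.

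\medskip\noindent{\em Counting components.}
Let $Y=\{y\in\Omega:|G(y)|\ge\tau\}$. On the rim of $U_a$ we have
$$
0\le\inprod{\phi(y),\phi(y_a)}^j=(1-t^2/128)^j\le e^{-1/128}\le\frac{199}{200}.
$$
If $\mathcal E_a$ occurs, then $y_a\in Y$, while on the rim $|G|\le\frac{199}{200}(\tau+1)+h<\tau$. A path in $\Omega$ starting at $y_a$ cannot leave $U_a$ without meeting the rim. Components of semialgebraic sets are path connected, so the component of $y_a$ in $Y$ lies inside $U_a$. The $U_a$ are disjoint, and hence the expected number of components of $Y$ is at least $e^{-Cm}K/2$.

On the other hand, $Y$ is defined by the quadratic inequality for $\Omega$ together with
$$
\inprod{g,\Phi(y)^{\otimes j}}^2-\tau^2\|\Phi(y)\|_2^{2j}\ge0,
$$
which has degree at most $2j\Delta$. By Lemma~\ref{lem:milnor}, $Y$ has at most $(2j\Delta+4)^m\le(8\Delta/t^2)^m$ components for every $g$. Comparing the two counts proves \eqref{eq:goal}.
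\end{proof}

\section{Upper Bound Proof}

We prove Theorem~\ref{thm:upper} by combining a binary sketch in the manner of \cite{KOR00} with the bit extraction technique of \cite{BMM98}.

Let $g$ be a standard Gaussian vector, let $\varphi$ be uniform in $[0,2\pi)$, and assign to $x$ the sign of $\cos(\inprod{g,x}+\varphi)$. Two points $x,y$ at squared distance $\sigma$ receive different signs with probability
$$
\frac1\pi\,\E\,\mathrm{dist}(\inprod{g,x-y},2\pi\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{i=1,3,5,\dots}\frac{e^{-i^2\sigma/2}}{i^2},
$$
by the Fourier series of the triangle wave. This probability increases with $\sigma$, and it grows by $\Omega(\eps)$ between $\sigma=1-\eps$ and $\sigma=1+\eps$. Repeat the experiment $B$ times. By Hoeffding's inequality and a union bound, the points of $X$ have $B$-bit sketches such that a fixed threshold on Hamming distance separates all near pairs from all far pairs. We store the sketch of $x$ in $f(x)$ and set $\theta(x)=f(x)$.

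If $L=1$ and $D\ge4$, store $b=\lfloor\lg(D/2)\rfloor$ bits in each coordinate, as an integer in $[0,2^b)$. By interpolation, the Hamming distance between two such blocks is a bivariate polynomial of degree less than $2^{b+1}\le D$. Summing over coordinates and subtracting the threshold gives a single test, with $m=\lceil B/b\rceil$.

If $D\ge B^3$, let $b=\lfloor\lg(D/(2B))\rfloor=\Omega(\lg D)$, and store $L$ digits in base $2^b$ in each coordinate. Then $m=\lceil B/(Lb)\rceil\le B$. Each round finds the next digit of all $2m$ input coordinates, using at most $2m2^b\le D$ linear tests. After $L$ rounds the decoder knows both sketches and can answer.

\begin{thebibliography}{MNSW98}

\bibitem[AFR85]{AFR85} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In {\em FOCS}, 1985.

\bibitem[AK17]{AK17} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In {\em FOCS}, 2017.

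\bibitem[AMS13]{AMS13} P.~K. Agarwal, J.~Matou\v{s}ek, and M.~Sharir. On range searching with semialgebraic sets II. {\em SIAM J. Comput.}, 42, 2013.

\bibitem[BBKP26]{BBKP26} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem[BHKR26]{BHKR26} R.~Bindua, H.~Hatami, H.~Karimi, and R.~Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

\bibitem[BKMS19]{BKMS19} M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

\bibitem[BMM98]{BMM98} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. {\em Neural Computation}, 10, 1998.

\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack, and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

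\bibitem[CI25]{CI25} R.~Chiclana and M.~Iwen. Fast dimensionality reduction from $\ell_2$ to $\ell_p$. arXiv:2510.25541, 2025.

\bibitem[Don01]{Don01} S.~K. Donaldson. Scalar curvature and projective embeddings, I. {\em J. Differential Geom.}, 59, 2001.

\bibitem[Dud67]{Dud67} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. {\em J. Funct. Anal.}, 1, 1967.

\bibitem[FHV26]{FHV26} F.~Frick, K.~Hosseini, and A.~Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. {\em J. Comput. Syst. Sci.}, 65, 2002.

\bibitem[FPS16]{FPS16} J.~Fox, J.~Pach, and A.~Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. {\em SIAM J. Comput.}, 45, 2016.

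\bibitem[GJ95]{GJ95} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. {\em Machine Learning}, 18, 1995.

\bibitem[GK15]{GK15} L.~Guth and N.~H. Katz. On the Erd\H{o}s distinct distances problem in the plane. {\em Ann. of Math.}, 181, 2015.

\bibitem[HHM23]{HHM23} H.~Hatami, K.~Hosseini, and X.~Meng. A Borsuk-Ulam lower bound for sign-rank and its applications. In {\em STOC}, 2023.

\bibitem[Jai26]{Jai26} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem[JL84]{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. {\em Contemporary Mathematics}, 26, 1984.

\bibitem[KOR00]{KOR00} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. {\em SIAM J. Comput.}, 30, 2000.

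\bibitem[LN17]{LN17} K.~G. Larsen and J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. In {\em FOCS}, 2017.

\bibitem[Mat92]{Mat92} J.~Matou\v{s}ek. Efficient partition trees. {\em Discrete Comput. Geom.}, 8, 1992.

\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}, 1989.

\bibitem[Mil64]{Mil64} J.~Milnor. On the Betti numbers of real varieties. {\em Proc. Amer. Math. Soc.}, 15, 1964.

\bibitem[MNSW98]{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. {\em J. Comput. Syst. Sci.}, 57, 1998.

\bibitem[NS09]{NS09} F.~Nazarov and M.~Sodin. On the number of nodal domains of random spherical harmonics. {\em Amer. J. Math.}, 131, 2009.

\bibitem[PR93]{PR93} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. {\em C. R. Acad. Sci. Paris}, 316, 1993.

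\bibitem[TY24]{TY24} J.~Tidor and H.-H.~H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Tur\'an, and Zarankiewicz results. arXiv:2407.20221, 2024.

\bibitem[War68]{War68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem[YC04]{YC04} Y.~Yomdin and G.~Comte. {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}

\end{document}
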